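# A Characterization of Reliable Outcomes of Single-Link Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-link search for a decomposable Markov network halts once a few local independence tests succeed, and the graph it returns need not be an I-map. Xiang gave axioms on the unknown domain model that exclude this failure. We ask when the returned graph itself excludes it, and call such a graph reliable. We characterize reliable graphs exactly for three classes of models. They are the trivially perfect graphs under Composition, the ptolemaic graphs for graph-isomorphs, and the hammer-free ptolemaic graphs for DAG isomorphs.

For greedy search on graph-isomorphs, every outcome with cliques of size at most three is reliable, size four admits failure, and recognizing reliable outcomes is coNP-hard. Finally, greedy search is correct on all models with a given chordal P-map iff each block of the P-map satisfies Xiang's Strong Transitivity axiom.

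**Keywords:** belief networks, learning, forward selection, chordal graphs.

## 1 Introduction

Decomposable Markov networks are often learned by forward selection, which adds one link at a time while keeping the graph chordal [3, 8]. Xiang [14] abstracted this procedure into an algorithm called LIM. He showed that LIM returns an I-map if the domain model satisfies Composition and Strong Transitivity, and gave examples where it fails otherwise.

A user of LIM does not know whether Strong Transitivity holds. The axiom is also demanding: a faithful Markov chain on five variables violates it. The user does, however, see the learned graph. We therefore ask: *for which graphs does the fact that LIM returned them prove that they are I-maps?*

We answer this question by forbidden induced subgraphs for three standard classes of models. We then determine how the answer changes when the search is greedy. The same methods show exactly where Strong Transitivity is needed.

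Chow and Liu [2] showed that greedy selection recovers trees. Auvray and Wehenkel [1] showed that a search which may also delete links finds a minimal chordal I-map of any graph-isomorph. Their guarantee does not cover forward selection. Closest in spirit to our question is the work of Matúš [10], who determined the graphs on which the pairwise, local and global Markov properties coincide. To our knowledge, the corresponding question for the tests made by a search has not been studied.

Section 2 fixes notation. Section 3 defines reliability and gives examples. Section 4 characterizes reliable graphs, and Section 5 treats greedy search. Section 6 returns to Strong Transitivity, and Section 7 discusses the results.

## 2 Background

Let $N$ be a set of finite-valued variables. A *probabilistic domain model* (PDM) is a distribution over $N$. We write $I(X,Z,Y)$ if $X$ and $Y$ are independent given $Z$, and $\mathrm{MI}(X;Y\mid Z)$ for conditional mutual information in bits. In statements of independence or separation, the three sets are disjoint.

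A graph is an *I-map* of a PDM if each of its separations is an independence, and a *P-map* if the converse also holds. A PDM with an undirected P-map is a *graph-isomorph*. One with a directed acyclic P-map is a *DAG isomorph* [12]. If $H$ is an undirected P-map, then an undirected graph $G$ is an I-map iff $H\subseteq G$. The axioms of [14] are:

**Composition** $I(X,Z,Y)\ \&\ I(X,Z,W)\Longrightarrow I(X,Z,Y\cup W)$.

**Strong Transitivity** $I(X,Y\cup V,Z)\ \&\ I(Y,Z\cup V,W)\Longrightarrow I(X,Y\cup V,Z\cup W)$.

We read the second axiom with $Y$ and $Z$ nonempty. If both could be empty, it would make all variables independent.

A graph is *biconnected* if it is connected and has no cut node, so a single node or link qualifies. A *block* is a maximal biconnected subgraph. An ordering of nodes is *perfect* if the earlier neighbors of each node form a complete set. We use junction trees and the following standard facts.

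**(F1)** A graph is chordal iff it has a perfect ordering. The ordering may start with any complete set, in any order. Minimal separators of a chordal graph are complete [6].

**(F2)** If a graph is connected (biconnected), so is each initial segment of a perfect ordering. This holds because a path through the last node can be shortcut.

**(F3)** An undirected graph is an I-map of any PDM that factorizes over its complete sets. In a DAG, $Z$ d-separates $X$ and $Y$ iff it separates them in the moral graph of the smallest ancestral set containing $X\cup Y\cup Z$ [9].

**(F4)** If a DAG is an I-map of $P$ and each variable has at least two values, then $P$ is a limit of strictly positive PDMs with that DAG as P-map. Indeed, the unfaithful parameters have measure zero [11]. The same holds for a chordal graph, since directing it along a perfect ordering preserves its separations.

For nonadjacent nodes $x,y$ of a chordal graph $G$, let $C(x,y)$ be their set of common neighbors. The missing link $\{x,y\}$ is *eligible* if $C(x,y)$ separates $x$ from $y$. These are the type 1 and type 2 links of [14], and exactly the links whose addition preserves chordality [3]. The *gain* of an eligible link is $\mathrm{MI}(x;y\mid C(x,y))$.

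LIM begins with no links and adds eligible links of positive gain, in any order, until none remains. *Greedy LIM* always adds a link of largest gain. An *outcome* is a graph returned by some run.

We say that $G$ is *halting* for a PDM if all its eligible links have zero gain. It is halting for an undirected graph $H$ if $C(x,y)$ separates $x$ from $y$ in $H$ for every eligible $\{x,y\}$. The two notions agree when $H$ is a P-map.

A chordal graph can be built *node by node*: follow a perfect ordering, and join each node $a$ to its earlier neighbors in any order. Each link $\{a,b\}$ is then eligible at its turn, and $C(a,b)$ consists of the nodes already joined to $a$.

## 3 Reliable Graphs

**Definition 1** *A chordal graph $G$ is* reliable *for a class of PDMs if it is an I-map of every PDM in the class for which it is an outcome of LIM. It is* greedily reliable *if this holds for greedy LIM.*

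Let $F_k$ consist of an induced path $x-y-z-w$ and a complete set of $k$ further nodes, each adjacent to the whole path. We call this set the *hub*, and $y,z$ the *middle nodes*. The link between the ends of the path is not eligible. The graph $F_1$ is known as the *gem*. The *hammer* is a triangle $x,q,y$ with a pendant path $y-z-w$.

Example 10 of [14] shows that $F_0$ can be a wrong outcome. Example 6 of [14] does so for the gem, and we give a variant of it.

**Example 2 (A wrong gem)** Let the P-map be the chain $w-x-v-y-z$. LIM may add $\{v,z\}$, $\{y,z\}$, $\{y,v\}$, $\{x,y\}$, $\{x,v\}$, $\{w,z\}$, $\{w,v\}$ in this order. The result is a gem with hub $\{v\}$. Its eligible links $\{x,z\}$ and $\{y,w\}$ have zero gain, so LIM halts without $\{x,w\}$.

**Example 3 (A wrong hammer)** Let the P-map be the DAG
$$x\to q\leftarrow y\to z\to w\leftarrow x.$$
LIM may add $\{y,z\}$, $\{q,y\}$, $\{x,q\}$, $\{x,y\}$, $\{w,z\}$. Since $I(x,y,z)$, $I(q,y,z)$ and $I(y,z,w)$ hold, it halts without $\{x,w\}$. A related failure, caused by a hidden variable, appears in [1].

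## 4 Characterization of Reliable Graphs

We show that the path, the gem and the hammer account for all unreliable graphs in our three classes. The longer proofs are given in the Appendix. We first describe what lies between the ends of a missing link.

**Lemma 4** *Let $x,w$ be nonadjacent nodes in one component of a chordal graph $G$. There is a* chain *of nonempty sets $S_0=\{x\},S_1,\dots,S_m,S_{m+1}=\{w\}$, with $m\ge1$, such that:*

1. *Consecutive sets have a complete union, and neither contains the other.*
2. *For $1\le j\le m$, the set $S_j$ contains neither $x$ nor $w$, and separates $\bigcup_{i<j}S_i\setminus S_j$ from $\bigcup_{i>j}S_i\setminus S_j$.*
3. *If $s\in S_{j-1}\setminus S_j$ and $t\in S_{j+1}\setminus S_j$, then $\{s,t\}$ is eligible and $C(s,t)=S_j$.*
4. *For $1\le j<m$, there is an induced $F_k$ with hub $S_j\cap S_{j+1}$ and middle nodes in $S_j\setminus S_{j+1}$ and $S_{j+1}\setminus S_j$.*
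5. *Suppose $\{x,w\}$ is not eligible. Then $m\ge2$. Let $A$ be the component of $x$ in $G-S_1$, and $B$ that of $w$ in $G-S_m$. The sets $A$, $B$ and $S_1\cup S_m$ are disjoint, and no link of $G$ or eligible link joins $A$ to $B$.*

### 4.1 Models satisfying Composition

Chordal graphs with no induced $F_0$ are called *trivially perfect*. Each is obtained from a rooted forest by linking every node to all its ancestors [13].

**Theorem 5** *A chordal graph $G$ is reliable for PDMs satisfying Composition iff it has no induced $F_0$. The same condition characterizes greedy reliability.*

Proof:

Let $G$ be a trivially perfect outcome. Consider a maximal set of siblings in its forest, counting the roots as siblings, and let $U$ be their set of proper ancestors. If $s$ and $t$ lie in the subtrees of different siblings, then $\{s,t\}$ is eligible with $C(s,t)=U$. Hence $I(s,U,t)$.

By Composition, each of these subtrees is independent of the union of the others given $U$. They are therefore mutually independent given $U$. Applying this from the roots down, the PDM factorizes as $\prod_vP(v\mid\text{proper ancestors of }v)$. By (F3), $G$ is an I-map.

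Conversely, let $x-y-z-w$ be an induced path. List the links of $G$ in a node-by-node order, followed by $\{x,w\}$. For each listed link, independently draw a pair of dependent bits and give one to each end. Choose the mutual informations of the pairs to decrease strictly along the list. Each variable is the tuple of the bits it receives.

Now $I(X,Z,Y)$ holds iff no listed link joins $X$ to $Y$, so Composition holds. Greedy LIM follows the list until it has built $G$. It then halts because $\{x,w\}$ is not eligible. Since $x$ and $w$ are dependent given all other variables, $G$ is not an I-map. □

### 4.2 Graph-isomorphs

The next lemma locates the cause of any missed link. Lemma 4 of [1] propagates separation along a sequence of disjoint sets. We follow that idea, but allow the sets to overlap and record where propagation stops.

**Lemma 6** *Let $G$ be halting for $H$, and let $\{x,w\}$ be a link of $H$ missing from $G$. Then the component of $x$ in $G$ has an induced $F_k$, for some $k\ge0$, whose hub separates $\{x,w\}$ from its two middle nodes in $H$.*

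Proof:

The link $\{x,w\}$ is not eligible, so its ends lie in one component of $G$. Take a chain from $x$ to $w$. For $1\le j\le m$, let $D_j$ be the component of $H-S_j$ containing $x$ and $w$. By Lemma 4(3), $D_j$ cannot meet both $S_{j-1}$ and $S_{j+1}$.

Thus $D_1$ misses $S_2$, while $D_m$ meets $S_{m+1}$. Choose $j<m$ such that $D_j$ misses $S_{j+1}$ and $D_{j+1}$ meets $S_{j+2}$. Then $D_{j+1}$ misses $S_j$. Each of $D_j,D_{j+1}$ is therefore contained in the other.

All outside neighbors of this set in $H$ lie in $S_j\cap S_{j+1}$. Lemma 4(4) supplies the required $F_k$. □

**Lemma 7** *If a PDM has undirected P-map $H$, then LIM can reach every chordal graph whose components have the same node sets as those of $H$.*

Proof:

Build the graph node by node. Join each node $a$ to its earlier neighbors in order of nonincreasing distance from $a$ in $H$. When $\{a,b\}$ is added, a shortest path from $a$ to $b$ in $H$ avoids $C(a,b)$. Hence the gain is positive. □

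Chordal graphs with no induced gem are the *ptolemaic* graphs [7].

**Theorem 8** *A chordal graph $G$ is reliable for graph-isomorphs iff it has no induced gem. If it has one, it is a wrong outcome for a strictly positive PDM with a chordal P-map.*

Proof:

Let $G$ be a wrong outcome for a PDM with P-map $H$. LIM links only nodes in the same component of $H$. Hence the hub in Lemma 6 is nonempty, and $G$ has an induced gem.

Conversely, take an induced gem with hub $\{v\}$ and path ends $x,w$. Let $A,B$ be as in Lemma 4(5), and note that $v\in S_1\cap S_m$. The outside neighborhoods of $A$ and of $B$ are complete, so deleting these sets leaves the rest of their component connected. Hence $G$ has a spanning forest, with the same components, in which the only links leaving $A$ and $B$ are $\{x,v\}$ and $\{w,v\}$.

Add $\{x,w\}$ to this forest to obtain $H$. Its only cycle is a triangle, so by (F4) it is the P-map of a strictly positive PDM. By Lemma 7, LIM can reach $G$.

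Suppose $G$ is not halting. Then the ends of some eligible link $\{s,t\}$ are joined by a path in $H$ avoiding $C(s,t)$. This path must use $\{x,w\}$. If it contains $v$, replacing $x-w$ by $x-v-w$ gives a walk in $G$ avoiding $C(s,t)$, which is impossible. Otherwise it has one end in $A$ and one in $B$, contrary to Lemma 4(5). Hence $G$ is an outcome that misses $\{x,w\}$. □

### 4.3 DAG isomorphs

In a DAG isomorph, two nodes in one component may be marginally independent, as $x$ and $y$ are in Example 3. This creates exactly one more obstruction.

**Theorem 9** *A chordal graph is reliable for DAG isomorphs iff it has no induced gem and no induced hammer.*

In particular, a forest returned by LIM is an I-map of any faithful model, directed or undirected, whatever search path produced it.

## 5 Reliability under Greedy Search

Greedy search cannot follow Example 2, because it never links across a cut node. The reason is the data processing argument familiar from Chow–Liu trees.

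**Lemma 10** *Let $G$ be an outcome of greedy LIM for a PDM with undirected P-map $H$. Every link of $G$ has both ends in a block of $H$. For each block $B$, the graph $G[B]$ is halting for $H[B]$.*

Proof:

Suppose $\{a,b\}$ is the first link added whose ends share no block. Its gain is positive, so $a,b$ lie in one component of $H$, and some cut node $c$ separates them. This node also separates them in the current graph. Thus $C(a,b)\subseteq\{c\}$, and positive gain forces $C(a,b)=\emptyset$.

Hence $a$ and $b$ lie in different components of the current graph. We may assume that the component of $a$ does not contain $c$. Then $\{a,c\}$ is eligible. Since $c$ separates $a$ from $b$ in $H$, while $b$ does not separate $a$ from $c$,
$$\mathrm{MI}(a;c)=\mathrm{MI}(a;\{b,c\})=\mathrm{MI}(a;b)+\mathrm{MI}(a;c\mid b)>\mathrm{MI}(a;b).$$
This contradicts the greedy choice.

It follows that any path in $G$ between nodes of a block $B$ stays in $B$. So a link eligible in $G[B]$ is eligible in $G$, with the same common neighbors. This gives the second claim. □

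**Theorem 11** *A chordal graph with no induced $F_2$ is greedily reliable for graph-isomorphs. In particular, so is every chordal graph whose cliques have at most three nodes.*

Proof:

A missed link lies in a block $B$ of the P-map $H$. Apply Lemma 6 to $G[B]$ and $H[B]$. The hub is a separator of a biconnected graph, so it has at least two nodes. □

Within a block, greedy search can be misled. A false link can draw information from two routes at once, and so outscore every true link on either route. The next lemma uses this to dictate an entire search path.

**Lemma 12** *Let $H$ be chordal. Let $a_1,\dots,a_r$ be nodes such that $H[Q_i]$ is biconnected for each $Q_i=\{a_1,\dots,a_i\}$. Suppose that $G$ has all its links in $Q_r$, that $a_1,\dots,a_r$ is a perfect ordering of $G[Q_r]$, and that $G\supseteq H[Q_{r-1}]$.*

*Then there is a strictly positive PDM with P-map $H$ on which every run of greedy LIM passes through $G$.*

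**Example 13 (A greedy failure)** Let $H$ be the second-order Markov chain on $w,x,u,v,y,z$, so nodes are linked if they are at most two places apart. Let $G$ be $F_2$ with hub $\{u,v\}$ and path $x-y-z-w$. Lemma 12 applies to the order $u,v,y,z,x,w$.

Since $\{u,v\}$ separates $\{x,w\}$ from $\{y,z\}$ in $H$, the search halts at $G$ without $\{x,w\}$. The cliques of $G$ have four nodes, so the bound in Theorem 11 is sharp.

In view of Theorems 5 and 8, one might expect the converse of Theorem 11 to hold. It does not. The graphs built from negative instances in the next reduction contain $F_2$ and are greedily reliable.

**Theorem 14** *Deciding whether a chordal graph is greedily reliable for graph-isomorphs is coNP-hard.*

## 6 Necessity of Strong Transitivity

We now fix the P-map and let the outcome vary. A graph *satisfies Strong Transitivity* if its separation relation does. A node is *remote* from a link if it is distinct from, and nonadjacent to, both ends.

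**Lemma 15** *An undirected graph $H$ satisfies Strong Transitivity iff no link has two remote nodes.*

Proof:

If $y,z$ are remote from $\{x,w\}$, the axiom fails for these four singletons, with $V$ the set of all other nodes.

Conversely, suppose its premises hold and its conclusion fails. Some component $D$ of $H-(Y\cup V)$ meets both $X$ and $W$, and so contains a link. By the first premise, $D$ neither meets $Z$ nor has a neighbor in $Z$. By the second, it then has no neighbor in $Y$. Any $y\in Y$ and $z\in Z$ are remote from that link. □

**Theorem 16**

1. *Let a PDM have undirected P-map $H$. Every outcome of LIM is an I-map iff each component of $H$ satisfies Strong Transitivity.*
2. *Let $H$ be chordal. Greedy LIM returns an I-map for every PDM with P-map $H$ iff each block of $H$ satisfies Strong Transitivity. If some block does not, there is a strictly positive such PDM on which every greedy run fails. Sufficiency holds without chordality.*

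Proof:

In Lemma 6, the middle nodes are remote from the missed link. For an outcome of LIM, they lie in the component of $H$ containing that link. For a greedy outcome, Lemma 10 lets us find them in its block. Lemma 15 now gives sufficiency in both parts.

For necessity in part 1, let $y,z$ be remote from $\{x,w\}$ in one component. On that component, let $G$ be $F_k$ with path $x-y-z-w$ and all other nodes as hub. Let $G$ be complete on each other component. Then $G$ is halting, and LIM can reach it by Lemma 7.

For necessity in part 2, let a block $B$ have a link with two remote nodes. We find in $B$ a complete set $V$ with $|V|\ge2$, and four further nodes $y,z,x,w$, such that:

- $\{x,w\}$ is a link, and $V$ separates it from $\{y,z\}$;
- in the order $V,y,z,x,w$, each of the last four nodes has at least two earlier neighbors.

Suppose first that $B$ has two disjoint links with no link between them. Let $V$ be an inclusion-minimal set separating them, and let $A,A'$ be the components of $B-V$ containing them. By (F1), $V$ is complete, and $|V|\ge2$ since $B$ is biconnected. Paths leaving $V\cup A$ can be shortcut inside $V$, so $H[V\cup A]$ is biconnected.

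Take a perfect ordering of $H[V\cup A]$ starting with $V$, and let $x,w$ be the next two nodes. By (F2), each has two earlier neighbors. They are adjacent by (F2) applied to the connected graph $H[A]$. Choose $y,z$ in $A'$ in the same way.

If $B$ has no such pair of links, then its nodes split into a complete set $K$ and a set of pairwise nonadjacent nodes [4]. The given link has an end in $K$, so its remote nodes $y,z$ lie outside $K$. Let $V\subseteq K$ be the union of their neighborhoods in $B$. Each of $y,z$ has two neighbors in $V$.

If $K\setminus V$ has at least two nodes, take two of them as $x,w$. Otherwise the given link is $\{x,w\}$ with $K\setminus V=\{x\}$ and $w\notin K$. Then $w$ has a second neighbor, which lies in $V$. This completes the choice.

Since $B$ is a block, $V$ separates $\{x,w\}$ from $\{y,z\}$ in all of $H$. Apply Lemma 12 to the order $V,y,z,x,w$ and the graph $F_{|V|}$ with hub $V$ and path $x-y-z-w$. Every greedy run passes through this graph.

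From then on, the common neighbors of $x,z$ include $V$, so $\{x,z\}$ is never added. The same holds for $\{y,w\}$. Hence the path $x-y-z-w$ always avoids $C(x,w)$, and $\{x,w\}$ never becomes eligible. □

## 7 Remarks

The results on outcomes are summarized in Table 1.

| Models | Search | Excluded induced subgraphs | Status |
|---|---|---|---|
| Composition | arbitrary or greedy | $F_0$ | exact |
| DAG isomorphs | arbitrary | $F_1$, hammer | exact |
| Graph-isomorphs | arbitrary | $F_1$ | exact |
| Graph-isomorphs | greedy | $F_2$ | sufficient; exact recognition is coNP-hard |

**Table 1.** Conditions for a learned graph to be reliable

Each exclusion can be checked in polynomial time from the learned graph, without returning to the data.

Theorem 16 turns the sufficient condition of [14] into an exact one for graph-isomorphs. For chordal P-maps, it also measures the benefit of greedy choice: the axiom is needed on blocks rather than on components. Thus greedy LIM is always correct on a faithful first-order Markov chain. It can fail on a chain of any order $r\ge2$ with at least $r+4$ variables, even though that model is decomposable and all tests are exact.

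The models in Lemma 12 use variables with many values. We do not know whether Theorem 16(2) remains exact for binary variables, or for nonchordal P-maps. Greedy reliability for DAG isomorphs is also left open.

## Appendix: Proofs

**Proof of Lemma 4:**

Take a junction tree of the component. Let $K_0,\dots,K_m$ be a shortest path in it from a clique containing $x$ to a clique containing $w$. Put $S_j=K_{j-1}\cap K_j$. These sets are nonempty, property 2 holds, and $S_j\cup S_{j+1}\subseteq K_j$.

Whenever two consecutive sets among $S_1,\dots,S_m$ are nested, delete the larger, or either one if they are equal. This preserves property 2 and the completeness of consecutive unions. When no more deletions are possible, property 1 holds.

In property 3, the set $S_j$ consists of common neighbors of $s,t$ and separates them. It therefore equals $C(s,t)$.

For property 4, choose
$$a\in S_{j-1}\setminus S_j,\quad b\in S_j\setminus S_{j+1},\quad c\in S_{j+1}\setminus S_j,\quad d\in S_{j+2}\setminus S_{j+1}.$$
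By property 2, $d\notin S_j$. So $S_j$ separates $a$ from $c$ and $d$, and $S_{j+1}$ separates $b$ from $d$. By property 1, $a-b-c-d$ is then an induced path whose nodes are all adjacent to every node of $S_j\cap S_{j+1}$.

For property 5, note that $m=1$ would make $\{x,w\}$ eligible. By property 2, both $A$ and $B$ avoid $S_1\cup S_m$, and they lie in different components of $G-S_m$. Any common neighbor of $a\in A$ and $b\in B$ thus lies in $S_1\cap S_m\subseteq C(x,w)$. The set $S_1\cap S_m$ does not separate $x$ from $w$. Since $A$ and $B$ are connected, it does not separate $a$ from $b$ either. So $\{a,b\}$ is not eligible. □

**Proof of Theorem 9:**

*Sufficiency.* Let $G$ be an outcome with no induced gem or hammer, and let the DAG $\Delta$ be the P-map. A *trek* is a walk in $\Delta$ with no head-to-head meeting of consecutive arcs. All its nodes lie in the smallest ancestral set containing its ends. By (F3), a trek between distinct nodes $s,t$ that avoids $Z$ implies $\neg I(s,Z,t)$. Marginally dependent nodes are joined by a trek that is a path.

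Suppose an arc $x\to w$ has no corresponding link in $G$. Its ends are dependent given any set, so $\{x,w\}$ is not eligible. Take a chain from $x$ to $w$, with $m\ge2$. As $G$ has no gem, Lemma 4(2,4) shows that the sets $S_j$ are pairwise disjoint. Since $G$ is halting,
$$I(s,S_j,t)\qquad(s\in S_{j-1},\ t\in S_{j+1},\ 1\le j\le m).\tag{1}$$

Fix $0\le j\le m-2$, $p\in S_j$ and $s\in S_{j+1}$. Every common neighbor $q$ of $p$ and $s$ lies in $S_{j+1}$. Otherwise $q$ is in the component of $p$ in $G-S_{j+1}$, and the triangle $p,q,s$ forms an induced hammer with one node of $S_{j+2}$ and one of $S_{j+3}$.

In particular, $S_j$ is a single node $p_j$. Moreover, when LIM added its first link between $p_j$ and $S_{j+1}$, the ends of that link had no common neighbor. Hence $p_j$ is marginally dependent on a node of $S_{j+1}$.

Choose $p_{m-1}\in S_{m-1}$ dependent on $p_{m-2}$. For $0\le j\le m-2$, join $p_j$ to $p_{j+1}$ by a trek that is a path. Two successive paths cannot meet head-to-head at $p_j$. If they did, the two parents of $p_j$ on them would be equal or adjacent in the moral graph. Then (F3) would give $\neg I(p_{j-1},p_j,p_{j+1})$, contrary to (1). The concatenation is therefore a trek $W$ starting at $x$.

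Let $f_j$ be the first position of $W$ in $S_j$, with $f_m=\infty$ if $W$ misses $S_m$. We have $f_0<f_1$. If $f_{j-1}<f_j$ and $j<m$, then $f_j<f_{j+1}$. For otherwise the part of $W$ between positions $f_{j-1}$ and $f_{j+1}$ avoids $S_j$, contrary to (1).

Thus $f_{m-1}<f_m$. Cut $W$ at position $f_{m-1}$ and prefix the arc $w\leftarrow x$. This is a trek from $w$ to $S_{m-1}$ avoiding $S_m$, again contrary to (1). Hence $G$ has a link for every arc of $\Delta$.

Now let $x,w$ have a common child $c$, and suppose they are nonadjacent in $G$. Then $c\in C(x,w)$. If $\{x,w\}$ is eligible, it has positive gain. If it is not, then $c\in S_1\cap S_2$ in its chain, and $G$ has a gem. Both are impossible. So $G$ contains the moral graph of $\Delta$, and is an I-map by (F3).

*Necessity.* If $G$ has a gem, Theorem 8 applies, since a PDM with a chordal P-map is a DAG isomorph. Suppose $G$ has no gem but has a hammer, with triangle $x,q,y$ and path $y-z-w$.

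The link $\{x,w\}$ is not eligible, and the sets in its chain are disjoint. Each of $S_1,\dots,S_m$ must meet $\{y,z\}$, so $m=2$, $y\in S_1$ and $z\in S_2$. Take $A,B$ from Lemma 4(5). Since $q$ is not adjacent to $z$, we have $q\notin S_1$, and so $q\in A$. Also, $q$ is adjacent to every $s\in S_1$. Otherwise $q-x-s-z$ and $y$ would form a gem.

By (F1), $G$ has a perfect ordering that lists first $N\setminus(A\cup B)$, then $A$ beginning with $x,q$, and then $B$ beginning with $w$. Direct all links forward. Delete the arcs from $S_1$ to $x$, and add $x\to w$. By (F4), the resulting DAG $\Delta$ is the P-map of a strictly positive PDM.

Build $G$ node by node, with $x$ and $q$ interchanged in the ordering, and join $x$ to $q$ first. Each link corresponds to an arc of $\Delta$, except for the links $\{x,s\}$ with $s\in S_1$. These are tested given a set containing the common child $q$. All gains are positive, so LIM can reach $G$.

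The marginal on $N\setminus B$ factorizes over complete sets of $G-B$. The marginal on $N\setminus A$ factorizes over complete sets of $G-A$. To see the latter, sum out $A\setminus\{x\}$, whose nodes have no children outside that set. Summing out $x$ then leaves the factor $\sum_xP(x)P(w\mid x,S_2)$ on the complete set $S_2\cup\{w\}$.

For an eligible link $\{s,t\}$, the only nonadjacent pair in $C(s,t)\cup\{s,t\}$ is $s,t$. By Lemma 4(5), this set misses $A$ or misses $B$. Applying (F3) to the corresponding marginal gives zero gain. Hence $G$ is an outcome. It misses $\{x,w\}$ and is not an I-map. □

**Proof of Lemma 12:**

We build $G$ node by node along $a_1,\dots,a_r$. For $a=a_i$, take a perfect ordering of $H[Q_i]$ starting with $a$. Join $a$ to its $G$-neighbors in $Q_{i-1}$ in the reverse of that ordering. This lists the links of $G$ as $e_1,\dots,e_L$.

We associate two paths of $H$ with each $e_l=\{a,b\}$, where $a=a_i$ is the node being joined. If $e_l$ is a link of $H$, both paths are this link. Otherwise consider the initial segment ending at $b$ in the chosen ordering of $H[Q_i]$. It is biconnected by (F2). By Menger's theorem, it contains two paths from $a$ to $b$ with no common interior node.

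Let $U_l,U_l'$ be the node sets of the two paths. In the graph with links $e_1,\dots,e_{l-1}$:

- $U_l\cap U_l'=\{a,b\}$;
- both sets avoid $C(a,b)$, whose nodes follow $b$ in the chosen ordering;
- both sets are connected after $a$ is removed, because $H[Q_{i-1}]$ has already been built.

For each $l$, draw $n_l=3^{L-l}$ fair bits and copy them to every node of $U_l$. Draw another $n_l$ for $U_l'$. Give each node a private bit as well. All draws are independent, and each variable is the tuple of its bits.

A bit copied to a set $U$ contributes one to $\mathrm{MI}(X;Y\mid Z)$ if $U$ meets $X$ and $Y$ and misses $Z$. Otherwise it contributes zero. Each set $U$ is connected in $H$, so $H$ is an I-map. Also, the bit contributes nothing to an eligible link whose ends are joined within $U$ in the current graph.

Suppose $e_1,\dots,e_{l-1}$ have been added. The sets of index below $l$ are now connected and contribute nothing. The link $e_l$ has gain at least $2n_l$. Any other eligible link lies in at most one of $U_l,U_l'$, so its gain is at most
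$$n_l+2\sum_{h>l}n_h=2n_l-1.$$

By (F4) and continuity, there is a strictly positive PDM with P-map $H$ in which each of these finitely many gains changes by less than $1/2$. On this PDM, greedy LIM must begin with $e_1,\dots,e_L$. □

**Proof of Theorem 14:**

We reduce from Set Splitting, which is NP-complete [5]. Given a family of nonempty subsets of a set $E$, it asks whether $E$ has a two-coloring in which each subset receives both colors.

A *constraint* $(q,T)$, with $q\notin T$, requires $q$ to have the color of some member of $T$. Add two elements $x,y$. Impose $(e,\{x,y\})$ for each $e\in E$, and impose $(x,T)$ and $(y,T)$ for each given subset $T$. Allow any number of colors. In a nonconstant solution, $x$ and $y$ have different colors and no third color occurs. Hence a nonconstant solution exists iff the family can be split.

Next, restate each constraint on its own fresh copies of its elements, and tie each copy $e'$ to its original by $(e',\{e\})$. The preceding statements about solutions remain true. In addition, any two constraints now share at most one element. Let $R$ be the set of all elements.

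Construct a chordal, biconnected graph $G$ as follows.

- Make $Q=R\cup\{u,v\}$ complete.
- Add $z$ adjacent to $u,v,y$.
- For each constraint $c=(q,T)$, add $p_c$ adjacent to $T\cup\{q\}$, and then $p_c'$ adjacent to $p_c,q$.
- Add $w$ adjacent to $u,v,z$.

We first find the missing links that have at least two common neighbors and are not eligible. None involves $p_c'$, which has only two neighbors. Missing links from $p_c$ or $z$ to $Q$ are eligible, and so is $\{w,y\}$. The node $p_c$ shares at most one neighbor with $z$, with $w$, or with any other $p_d$. This leaves the links $\{r,w\}$ with $r\in R\setminus\{y\}$. Consequently, every induced $F_k$ with $k\ge2$ has hub $\{u,v\}$ and middle nodes $y,z$. Note also that $\{w,y\}$ is the only eligible link at $w$.

We show that $G$ fails to be greedily reliable iff there is a nonconstant solution.

Suppose there is one, with $x$ red and $y$ blue. For each $c=(q,T)$, give $p_c,p_c'$ the color of $q$. Color $z$ blue and $w$ red, and leave $u,v$ uncolored. Obtain $H$ from $G$ by deleting all red–blue links and adding $\{x,w\}$.

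List the nodes in their order of construction, starting with $u,v$. This ordering is perfect for both $G$ and $H$. Each node after $v$ has at least two earlier neighbors in $H$; for $p_c$ this holds because $c$ is satisfied. The last node is $w$. By Lemma 12, greedy LIM reaches $G$ on some PDM with P-map $H$.

Suppose an eligible link $\{s,t\}$ has positive gain. Then some path in $H$ joins its ends, avoids $C(s,t)$, and uses $\{x,w\}$. If the path contains $u$ or $v$, rerouting this link through that node gives a walk in $G$ avoiding $C(s,t)$, which is impossible. Otherwise the path is entirely red and has $w$ as an end. Its other end must be $y$, which is blue. Hence $G$ is halting, and is a wrong outcome.

Conversely, suppose $G$ is a wrong greedy outcome for a PDM with P-map $H$. Since $G$ is biconnected, Lemma 10 shows that $H$ is biconnected. Color each node other than $u,v$ by its component in $H-\{u,v\}$.

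Fix $c=(q,T)$. Let $D'$ be the component of $p_c'$ in $H-\{p_c,q\}$. The links from $p_c'$ to $T$ are eligible and have zero gain, so $D'$ misses $T$. As $H$ is biconnected, both $p_c$ and $q$ have neighbors in $D'$.

Thus $D'$ lies in the component $D$ of $p_c$ in $H-(T\cup\{q\})$. The missing links from $p_c$ to $Q$ are eligible and have zero gain, so $D$ misses $Q$. Now $q$ has a neighbor in $D$. So does some $t\in T$, since $q$ is not a cut node. Therefore $p_c,p_c',q,t$ have the same color, and $c$ is satisfied.

Finally, apply Lemma 6. Its hub has at least two nodes, so $\{u,v\}$ separates the missed link from $\{y,z\}$ in $H$. One end of that link is not $w$. This end belongs to $R$, or is some $p_c$ or $p_c'$. In either case, some element of $R$ has a color different from that of $y$. The solution is therefore nonconstant. □
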